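# A Dimension-Free Gap Between Hermitian and Symmetrical Least-Squares Joint Diagonalization of Three Real Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Non-orthogonal least-squares (LS) joint diagonalization has a "Hermitian" version, with model $B\Lambda_kB^H$, and a "symmetrical" version, with model $B\Lambda_kB^T$. Real target matrices qualify for both. We show that the two optimal fits can nevertheless be far apart. For every $N\ge20$ we construct three real positive semidefinite $N\times N$ matrices that have an exact Hermitian fit with a square, singular $B$. Every symmetrical fit, real or complex, leaves a fixed fraction of their energy unexplained, even with $(1+c)N$ columns in $B$. The fraction and $c>0$ are absolute constants, so both gaps have the largest possible order. With positive diagonal factors, as here, two matrices cannot give such an example. Nearby positive definite targets give an arbitrarily large ratio between the two optimal criteria.**

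***Index Terms*—Border rank, INDSCAL, joint diagonalization, least squares, lower bounds.**

## I. Introduction

LET $A_1,\dots,A_K$ be real symmetric $N\times N$ target matrices, and let $w_1,\dots,w_K$ be positive weights. The AC–DC algorithm of Yeredor [1] fits the targets by decreasing

$$C_{LS}=\sum_{k=1}^K w_k\|A_k-B\Lambda_kB^\dagger\|_F^2\tag{1}$$

over a general matrix $B$ and diagonal matrices $\Lambda_k$. We allow $B\in\mathbb C^{N\times M}$, the usual case being $M=N$. There are three problems to compare.

- In the *Hermitian* problem, $\dagger$ is the conjugate transpose and the $\Lambda_k$ are real.
- In the *symmetrical* problem, $\dagger$ is the transpose and the $\Lambda_k$ are complex.
- In the *real* problem, all parameters are real.

Denote the infima of (1) by $\gamma_H(M)$, $\gamma_S(M)$ and $\gamma_R(M)$, respectively. Clearly $\gamma_R\ge\max\{\gamma_H,\gamma_S\}$.

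It is noted in [1] that real targets belong to both of the first two problems, and the simulations there treat the two versions of the algorithm as one. We ask how much a fit obtained in this way can be improved. That the symmetrical model can do better is familiar, since it accommodates real pencils with nonreal eigenvalues. We prove a gap in the opposite direction, in favor of the model with fewer parameters.

*Theorem 1:* For every $N\ge20$ there are $B\in\mathbb C^{N\times N}$ and positive definite diagonal $\Lambda_1,\Lambda_2,\Lambda_3$ such that the targets $A_k=B\Lambda_kB^H$ are real and
$$\gamma_S(M)>0\qquad\text{for all }M\le1.001N.$$

*Theorem 2:* There is an absolute constant $c>0$ with the following property. For every $N\ge20$ there are three real targets of the same form, with $0\preceq A_k\preceq I$, such that for unit weights
$$\gamma_S(M)\ge cN\qquad\text{for all }M\le(1+c)N.$$

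In both theorems $\gamma_H(N)=0$. In Theorem 2 the energy $\sum_k\|A_k\|_F^2$ is at most $3N$, so the relative residual is at least $c/3$. No bound is imposed on the parameters of the competing fit.

The closest earlier work concerns tensor rank. The symmetrical model is the complex form of INDSCAL [2]. Whether it needs more terms than a model with unrelated left and right factors was studied for small arrays in [3]. For two matrices it does not [4]. For fully symmetric tensors this is Comon's problem, whose partially symmetric variants are treated in [5]. Shitov [6] put forward a counterexample, Lovitz [7] gave one of size $27\times27\times27$ with a gap of one term, and Li [8] showed that the gap can exceed one.

These counterexamples concern exact decompositions, and a gap in exact rank does not bound (1) away from zero. That requires a gap in *border* rank, which allows limits. The border problem for fully symmetric tensors is described as open in [9], where equality is proved in special cases. Theorem 1 gives a linear border gap in the partially symmetric setting, with only three slices and with the shorter decomposition Hermitian and positive. Theorem 2 shows that such a gap survives a fixed relative error. We make no claim about fully symmetric tensors.

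Our starting point is Strassen's commutator bound [10], in the skew-symmetric form that Ottaviani [11] related to symplectic bundles on the plane. Its rank cannot prove our theorems, because it also bounds the number of Hermitian terms. We use instead the subspaces on which an associated family of skew forms vanishes.

Section II constructs the targets, and Section III derives the lower bound. Section IV selects the parameters and proves Theorem 1. Section V returns to AC–DC, and Section VI concludes. Theorem 2 is proved in the Appendix. Throughout, $j=\sqrt{-1}$.

## II. Construction of the Target Set

### A. Limits on Any Example

Taking the real part of a Hermitian fit cannot increase its distance from real targets. Writing $B=B_1+jB_2$, that real part is $B_1\Lambda_kB_1^T+B_2\Lambda_kB_2^T$. Hence $\gamma_R(2N)\le\gamma_H(N)$, and the gap in columns is at most linear.

Next, suppose that $A_k=B\Lambda_kB^H$ are real and $\Lambda_1\succ0$. Rescale so that $\Lambda_1=I$, and write $A_1=WW^T$ with $W$ real and of full column rank. Then $B=WO$ with $OO^H=I$, and the matrices $O\Lambda_kO^H$ are real symmetric. They commute if $K\le2$ or if $B$ is invertible. In either case a real orthogonal matrix diagonalizes them, so $\gamma_R(N)=0$. Three matrices and a singular $B$ are therefore necessary in Theorems 1 and 2.

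### B. Hermitian Fit

We call $\lambda_i=(\lambda_i^{[1]},\lambda_i^{[2]},\lambda_i^{[3]})^T$, formed from the $i$th diagonal entries of $\Lambda_1,\Lambda_2,\Lambda_3$, the $i$th *profile*.

**Inputs:**

- Integers $n\ge1$ and $N\ge10n$;
- Profiles $\lambda_1,\dots,\lambda_N$ with positive entries;
- A matrix $F\in\mathbb R^{N\times n}$ with rows $f_i^T$;
- Real symmetric $n\times n$ matrices $Y_1,Y_2,Y_3$.

We require the following interpolation property.

*Condition C1:* If $p$ is a vector of $n$ cubic forms in $\theta\in\mathbb C^3$ and $f_i^Tp(\lambda_i)=0$ for all $i$, then $p=0$.

Multiplication by a power of $\theta_1$ extends C1 to linear and quadratic forms. Thus the block rows $[\Lambda_kF]_k$ and $[\Lambda_k\Lambda_bF]_{k\le b}$ have full column ranks $3n$ and $6n$.

**Construction:**

1. Choose an orthonormal basis $(u_a,\tau_a)$, $a=1,\dots,N-2n$, of
$$V=\{(u,\tau)\in\mathbb R^N\times\mathbb R^n:\ F^T\Lambda_ku=Y_k\tau,\ k=1,2,3\}.$$
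2. Let $B$ have the rows $(u_a+jF\tau_a)^T$, followed by $2n$ zero rows.
3. Set $A_k=B\Lambda_kB^H$.

For $a,b\le N-2n$, the imaginary part of $(A_k)_{ab}$ is $\tau_a^TY_k\tau_b-(Y_k\tau_a)^T\tau_b=0$. With $X_k=F^T\Lambda_kF$, we obtain

$$(A_k)_{ab}=u_a^T\Lambda_ku_b+\tau_a^TX_k\tau_b.\tag{2}$$

The targets are thus real and positive semidefinite.

### C. Equivalent Description

Define

$$Q_k^\pm=-\tfrac12(X_k\pm jY_k),\quad Q_k=Q_k^+\oplus Q_k^-,\quad E_k=\Lambda_k\oplus Q_k,\quad R=\begin{bmatrix}F\\I\\I\end{bmatrix}.$$

Then $R^TE_kR=0$. Put
$$U=\{e\in\mathbb C^{N+2n}:R^TE_ke=0,\ k=1,2,3\}.$$

Every $e\in\mathbb C^{N+2n}$ has a unique expression $(u,-j\tau,j\tau)+R\alpha$, and $R^TE_ke=F^T\Lambda_ku-Y_k\tau$. Thus $e\in U$ exactly when $(u,\tau)$ lies in the complexification of $V$. In particular, $\dim U=N-n$.

For $e\in U$, let $\phi(e)\in\mathbb C^N$ list the coordinates of $(u,\tau)$ in the chosen basis, followed by zeros. By (2),

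$$e^TE_ke'=\phi(e)^TA_k\phi(e'),\qquad e,e'\in U.\tag{3}$$

For any triple $T=(T_1,T_2,T_3)$ of symmetric matrices, define the skew-symmetric matrix

$$S(T)=\begin{bmatrix}0&T_3&-T_2\\-T_3&0&T_1\\T_2&-T_1&0\end{bmatrix}.$$

If $T_1$ is a nonzero multiple of $I$, block elimination shows that $S(T)$ is invertible exactly when the commutator $[T_2,T_3]$ is.

*Condition C2:* $S(Q)$ and $Q_3$ are invertible.

Call a subspace $G\subset\mathbb C^{2n}$ *null* if $g^TQ_kg'=0$ for all $g,g'\in G$ and all $k$. Let $\nu$ be the largest dimension of a null subspace.

## III. "Symmetrical" Lower Bound

This section proves the following inequality.

*Proposition 1:* Assume C1 and C2. If $M\ge N$ and $\gamma_S(M)=0$, then

$$M\ge N+\frac{n-\nu}{20}.\tag{4}$$

### A. Isotropic Spaces of Fields

Identify an $m\times3$ matrix with the vector of its stacked columns. Then $S(T)$ defines a skew bilinear form $\langle\xi,\zeta\rangle_T$ on $\mathbb C^{m\times3}$. For a single term $T_k=\mu_kbb^T$, this form is

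$$\langle\xi,\zeta\rangle_T=\det[\xi^Tb,\ \zeta^Tb,\ \mu].\tag{5}$$

A *field* is a linear map $\theta\mapsto\xi(\theta)$ from $\mathbb C^3$ to $\mathbb C^{m\times3}$. The fields whose columns lie in $U$ form a space $\mathcal F(U)$ of dimension $9\dim U$. A field $v\theta^T$ is *radial*. A space of fields is *isotropic* for $T$ if $\langle\xi(\theta),\zeta(\theta)\rangle_T=0$ for all its members $\xi,\zeta$ and all $\theta$.

*Lemma 1:* If $\gamma_S(M)=0$, there is a space $\mathcal G\subset\mathcal F(U)$ that is isotropic for $E$, contains all radial fields of $\mathcal F(U)$, and satisfies
$$\dim\mathcal G\ge9(N-n)-5M.$$

*Proof:* Pull a symmetrical model back to $U$ by $\phi$. It becomes a sum of at most $M$ terms $\mu_kbb^T$ with $\mu\ne0$. For each term require that

$$\xi(\theta)^Tb=a\theta+\ell(\theta)\mu\tag{6}$$

for some scalar $a$ and linear form $\ell$. The right sides form a four-dimensional subspace of the nine-dimensional space of linear maps on $\mathbb C^3$. So (6) imposes at most five linear conditions per term, all satisfied by radial fields.

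For two fields satisfying (6), the three vectors in (5) lie in the span of $\theta$ and $\mu$. The solution space is therefore isotropic for the model.

Now take models converging to the targets. Along a subsequence, the solution spaces have equal dimensions and convergent orthonormal bases. By (3), their limit has the stated properties. ∎

### B. Elimination of the Diagonal Part

For a field $\xi$, define a vector $\Psi_T\xi$ of quadratic forms by

$$v^T(\Psi_T\xi)(\theta)=\langle v\theta^T,\xi(\theta)\rangle_T\qquad\text{for all }v.$$

*Lemma 2:* Assume C1 and $\gamma_S(M)=0$. There is a space $\mathcal T\subset\ker\Psi_Q$, isotropic for $Q$, with
$$\dim\mathcal T\ge4n-5(M-N).$$

*Proof:* Take $\mathcal G$ from Lemma 1 and let $\xi\in\mathcal G$. Pairing with radial fields shows that $\Psi_E\xi$ annihilates $U$. Hence

$$(\Psi_E\xi)(\theta)=\sum_kE_kR\,p_k(\theta),\tag{7}$$

where each $p_k$ is a vector of $n$ quadratic forms.

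Write the $i$th row of $\xi$ as a column vector $\xi^{(i)}$. For $i\le N$, entry $i$ on the left of (7) is $\det[\theta,\xi^{(i)}(\theta),\lambda_i]$, which vanishes at $\theta=\lambda_i$. Therefore $p=\sum_k\theta_kp_k$ satisfies $f_i^Tp(\lambda_i)=0$ for all $i$, and C1 gives $p=0$.

The map $(p_1,p_2,p_3)\mapsto p$ is onto, so its kernel has dimension $18n-10n=8n$. Let $\mathcal P$ be the image of this kernel under the right side of (7). We have shown that $\Psi_E\mathcal G\subset\mathcal P$. Consequently $\mathcal G_0=\mathcal G\cap\ker\Psi_E$ has codimension at most $8n$ in $\mathcal G$.

For $\xi\in\ker\Psi_E$, the determinants above vanish identically. In coordinates where $\lambda_i$ is the third unit vector, this reads $\theta_1\xi^{(i)}_2=\theta_2\xi^{(i)}_1$. It is thus equivalent to

$$\xi^{(i)}(\theta)=a_i\theta+\ell_i(\theta)\lambda_i,\qquad i\le N.\tag{8}$$

By (5), the first $N$ rows contribute nothing to the pairing of two such fields. The last $2n$ rows of the members of $\mathcal G_0$ therefore form a space $\mathcal T\subset\ker\Psi_Q$ that is isotropic for $Q$.

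The kernel of $\mathcal G_0\to\mathcal T$ lies in the space $\mathcal N$ of fields in $\mathcal F(U)$ that satisfy (8) and whose last $2n$ rows vanish. To count them, write $\ell_i(\theta)=\sum_t\ell_{it}\theta_t$ and put

$$\alpha_k=\sum_if_i\lambda_i^{[k]}a_i,\qquad\beta_{kbt}=\sum_if_i\lambda_i^{[k]}\lambda_i^{[b]}\ell_{it}.$$

Membership in $\mathcal F(U)$ means that $\alpha_k\delta_{bt}+\beta_{kbt}=0$ for all $k,b,t$. Since $\beta_{kbt}$ is symmetric in $k,b$, taking $b=t\ne k$ gives $\alpha_k=0$, and then $\beta=0$.

By C1, these are $3n$ independent conditions on $(a_i)_i$ and $6n$ on each of the three vectors $(\ell_{it})_i$. Thus $\dim\mathcal N=4N-21n$, and
$$\dim\mathcal T\ge9(N-n)-5M-8n-(4N-21n)=4n-5(M-N).\qquad∎$$

### C. From Fields to a Null Subspace

*Lemma 3:* Assume C2. If $\mathcal T\subset\ker\Psi_Q$ is isotropic for $Q$ and $\dim\mathcal T\ge4n-h$, then $\nu\ge n-4h$.

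*Proof:* Write $S=S(Q)$, and denote the blocks of $S^{-1}$ by $\Omega_{ab}=-\Omega_{ba}^T$. Since $Q_3$ is invertible, $\Omega_{33}$ is the inverse of a Schur complement of $S$, and so is invertible. Let $e_1,e_2,e_3$ be the unit vectors of $\mathbb C^3$.

The values $\xi(e_1)$, $\xi\in\mathcal T$, form an isotropic subspace for a nondegenerate form on $\mathbb C^{6n}$. Its dimension is at most $3n$. Hence the fields in $\mathcal T$ with $\xi(e_1)=0$ form a space of dimension at least $n-h$.

Let $z_{at}$ be column $a$ of $S\xi(e_t)$. The equation $\Psi_Q\xi=0$ says that $z_{at}=-z_{ta}$. When $\xi(e_1)=0$, only $v=z_{23}=-z_{32}$ survives, so

$$S\xi(\theta)=v\,(0,\theta_3,-\theta_2).\tag{9}$$

These vectors $v$ form a space $L_1$ of dimension at least $n-h$. Likewise, the fields vanishing at $e_2$ satisfy $S\xi(\theta)=v\,(-\theta_3,0,\theta_1)$, with $v$ ranging over a space $L_2$ of dimension at least $n-h$.

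Comparing coefficients of monomials in the isotropy equations shows that the following bilinear forms vanish:

$$\begin{aligned}
\Omega_{22},\ \Omega_{33}&\quad\text{on }L_1\times L_1,\\
\Omega_{11},\ \Omega_{33}&\quad\text{on }L_2\times L_2,\\
\Omega_{21},\ \Omega_{23},\ \Omega_{31},\ \Omega_{33}&\quad\text{on }L_1\times L_2.
\end{aligned}\tag{10}$$

In particular $\Omega_{33}$ vanishes on $L_1+L_2$, so $\dim(L_1+L_2)\le n$. The intersection $L=L_1\cap L_2$ therefore has dimension $l\ge n-2h$. By (10) and skew symmetry, all nine blocks vanish on $L\times L$.

Let $G=\{g:g^Tv=0\text{ for all }v\in L\}$, of dimension $2n-l$. Then $S^{-1}(L^3)$ lies in $G^3$ and pairs to zero with all of $G^3$ under $S$. Thus the form $S$ has rank at most $6(n-l)$ on $G^3$.

Choose a combination $Q_*=\sum_k\mu_kQ_k$, $\mu\ne0$, whose restriction to $G$ has maximal rank $\rho$. Write $\mu$ as a cross product $a\times b$. On $Ga^T\oplus Gb^T$, the form $S$ has zero diagonal blocks and off-diagonal blocks $\pm Q_*|_G$. Hence $2\rho\le6(n-l)$.

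The kernel of $Q_*|_G$ is null, by the standard argument of Flanders [12]. Indeed, if some $Q_k$ did not vanish on it, the Schur complement would show that $(Q_*+tQ_k)|_G$ has rank above $\rho$ for small $t\ne0$. Therefore
$$\nu\ge2n-l-3(n-l)=2l-n\ge n-4h.\qquad∎$$

Lemmas 2 and 3, with $h=5(M-N)$, prove Proposition 1.

## IV. Selection of the Parameters

### A. Explicit Example

There are ten triples of positive integers with sum $6$, and no nonzero cubic form vanishes at all of them. To see this, fix one such triple $\lambda$. The polynomial $\prod_k\prod_{t=1}^{\lambda^{[k]}-1}(\theta_k-t)$ has degree three and vanishes at exactly the other nine. It can be homogenized using $\sum_k\theta_k=6$.

Take $n$ groups of ten rows. Give each group these ten profiles, and let $f_i$ be the $a$th unit vector throughout group $a$. Then C1 holds and $X_k=20I$. With $Y_1=0$ and $\hat Y_k=Y_k\oplus(-Y_k)$, we have

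$$Q_1=-10I,\qquad Q_k=-10I-\tfrac j2\hat Y_k\quad(k=2,3).\tag{11}$$

Here $Q_3$ is always invertible, so C2 holds whenever $[Y_2,Y_3]$ is invertible.

Now let $n=2$, $N=20$, and

$$Y_2=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad Y_3=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

Their commutator is invertible. A two-dimensional null subspace of $\mathbb C^4$ would equal its own annihilator, and so be invariant under $\hat Y_2=\operatorname{diag}(1,2,-1,-2)$. It would then contain a coordinate vector, on which $Q_1$ does not vanish. Thus $\nu\le1$, and (4) gives

$$\gamma_H(20)=0<\gamma_S(20).$$

The nonzero blocks of these targets have size $16\times16$.

### B. Generic Parameters

*Lemma 4:* Outside a proper algebraic subset of the pairs $(Q^+,Q^-)$ of complex symmetric $n\times n$ triples, $\nu<4n/5$.

*Proof:* Consider subspaces $G\subset\mathbb C^n\oplus\mathbb C^n$ of dimension $g\ge4n/5$ whose two projections have dimensions $g_1,g_2$. Put $t=g_1+g_2-g$, so that $0\le t\le g$. Choosing the projections and then $G$ shows that this family has dimension at most
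$$d_1=g_1(n-g_1)+g_2(n-g_2)+gt.$$

The linear forms on $G$ that come from the two summands form spaces of dimensions $g_1$ and $g_2$, meeting in dimension $t$. Their symmetric squares meet in dimension $t(t+1)/2$. So requiring a fixed $G$ to be null imposes
$$d_2=\tfrac32(g_1^2+g_2^2-t^2+g)$$
independent linear conditions on $(Q^+,Q^-)$. Since $g_1^2+g_2^2\ge(g+t)^2/2$,

$$d_2-d_1\ge(g+t)\left(\tfrac54g-n\right)+\tfrac14t(g-t)+\tfrac32g>0.$$

The pairs admitting such a null subspace thus lie in a proper algebraic subset. There are finitely many choices of $(g,g_1,g_2)$. ∎

*Proof of Theorem 1:* Let $n=2\lfloor N/20\rfloor$, and temporarily allow complex inputs.

The map from the inputs to $(Q^+,Q^-)$ is onto. Indeed, three groups of $n$ rows with profiles $e_1,e_2,e_3$ produce arbitrary symmetric $X_1,X_2,X_3$, and the $Y_k$ are free.

Consequently each of C1, C2 and $\nu<4n/5$ holds on a nonempty Zariski-open set of inputs. For C1 this follows from Section IV-A, for C2 from direct sums of the $2\times2$ blocks there, and for the last property from Lemma 4. Hence all three hold for almost every real input with positive profiles.

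For such an input, if $M\ge N$ and $\gamma_S(M)=0$, then (4) gives
$$M-N>\frac n{100}\ge\left\lfloor\frac N{1000}\right\rfloor.$$
Since $M-N$ is an integer, $M>1.001N$. Smaller values of $M$ are covered because $\gamma_S$ is nonincreasing. ∎

## V. Consequences for AC–DC

Take unit weights and the targets of Theorem 2, and replace $A_k$ by $A_k+\epsilon I$, where $0<\epsilon\le\sqrt{c/12}$. The new targets are real and positive definite, with condition numbers at most $1+1/\epsilon$. The triangle inequality gives

$$\gamma_H(N)\le3\epsilon^2N,\qquad\gamma_R(N)\ge\gamma_S(N)\ge\frac{cN}4.\tag{12}$$

The Hermitian infimum is unchanged if $B$ must be invertible, because invertible matrices are dense. The available improvement is thus a factor of at least $c/(12\epsilon^2)$, in every dimension $N\ge20$. Moreover, (12) holds for every real symmetric perturbation of total energy at most $3\epsilon^2N$, and hence on an open set of targets.

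The symmetrical version of AC–DC obeys the lower bound in (12) at every iteration, for any initialization and any schedule of phases. So does the Hermitian version started from real parameters, provided real eigenvectors are selected, because its iterates then remain real. The phase convention of [1] makes this selection automatically whenever the largest eigenvalue is simple. We do not claim that every complex initialization reaches the Hermitian optimum.

## VI. Conclusion

For three real targets, a Hermitian model can be exact while every real or symmetrical model of the same size leaves a fixed fraction of the energy. Removing that residual can require a number of additional columns proportional to $N$. Both statements are optimal in order, and three is the least possible number of matrices when the diagonal factors are positive.

The constants were not optimized. For three matrices, the worst-case asymptotic ratio between the required numbers of columns lies between $1.001$ and $2$, and its value remains open.

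## Appendix
## Proof of the Dimension-Free Bound

We choose inputs for which every step of Section III is uniformly well conditioned, and then carry an error through those steps.

Fields and polynomials carry the Euclidean norms of their coefficients. Orthogonality and projections refer to the Hermitian inner product. All constants in $O(\cdot)$ are absolute. We repeatedly use one elementary fact: a direct sum of copies of finitely many fixed linear maps has its nonzero singular values bounded above and below.

### A. Inputs

Kassabov [13] proved that there are absolute constants $d$ and $c_0>0$ such that every symmetric group has $d$ generators, not necessarily distinct, with the following property. In any unitary representation without nonzero invariant vectors, every vector $v$ is moved by at least $c_0\|v\|$ by some generator.

Let $O_1,\dots,O_d$ be the real orthogonal $m\times m$ matrices of these generators in the standard representation of the symmetric group on $m+1$ letters. This representation is irreducible over $\mathbb C$. Applying the theorem to conjugation, as in Harrow's construction of quantum expanders [14], gives

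$$\max_a\|[J,O_a]\|_F\ge c_0\|J\|_F\qquad\text{whenever }\operatorname{tr}J=0.\tag{13}$$

Put $D=d+2$. Theorem 1 covers the finitely many $N<20D$, after rescaling the targets and decreasing $c$. For larger $N$, let $m=\lfloor N/(20D)\rfloor$ and $n=2Dm$, so that $10n\le N\le20n$.

Use the $n$ groups of Section IV-A. Give any remaining rows $f_i=0$ and the profile $(2,2,2)$. Let $Z$ be the $D\times D$ block matrix with $m\times m$ blocks
$$Z_{aa}=I,\qquad Z_{a,a+1}=I,\qquad Z_{a,a+2}=O_a,$$
and zeros elsewhere. Set

$$Y_1=0,\qquad Y_2=\operatorname{diag}(1,2,\dots,2D)\otimes I_m,\qquad Y_3=\begin{bmatrix}0&Z\\Z^T&0\end{bmatrix}.$$

The commutator $[Y_2,Y_3]$ is skew and has zero diagonal halves. Its upper right half is block triangular with diagonal blocks $-DI$. Hence its inverse has norm $O(1)$.

By (11) and block elimination, $S=S(Q)$, $\Omega_{33}$ and their inverses have norms $O(1)$. The norms of $E_k$, $R$, $\phi$ and $A_k$ are also $O(1)$.

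*Lemma 5:* There is an absolute $c_1>0$ such that every $\Gamma\in\mathbb C^{2n\times g}$ with $g\ge n$ orthonormal columns satisfies
$$\sum_k\|\Gamma^TQ_k\Gamma\|_F^2\ge c_1n.$$

*Proof:* We may take $g=n$. Call the sum $\sigma^2$, and let $P=\Gamma\Gamma^H$. In this proof, matrix estimates are in the Frobenius norm.

By (11), $\bar PP$ and $\bar P\hat Y_kP$ are $O(\sigma)$. Since $\|I-P-\bar P\|_F^2=2\|\bar PP\|_F^2$, we get $(I-P)\hat Y_kP=O(\sigma)$. Taking adjoints gives $[P,\hat Y_k]=O(\sigma)$. The real skew matrix $J=2\operatorname{Im}P$ therefore satisfies

$$\|J\|_F^2=2n-O(\sigma^2),\qquad[J,\hat Y_k]=O(\sigma)\quad(k=2,3).$$

The $m\times m$ diagonal blocks of $\hat Y_2$ are distinct integer multiples of $I$. Hence $J$ is within $O(\sigma)$ of its block-diagonal part.

Now use the commutator with $\hat Y_3$, separately in each of its two summands. The identity blocks of $Z$ force the $2D$ diagonal blocks of $J$ to agree up to $O(\sigma)$. The remaining blocks of $Z$ force them to commute with every $O_a$ up to $O(\sigma)$. They are skew, hence traceless, so (13) makes them $O(\sigma)$. Thus $2n=O(\sigma^2)$. ∎

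### B. Propagation of the Error

Let $\eta>0$ be a small absolute constant. Suppose that a symmetrical model with $M\le(1+\eta)N$ columns has $C_{LS}\le\eta^3N$. We derive a contradiction to Lemma 5.

*Step 1 (compare Lemma 1).* The three error matrices have, in total, at most $\eta N$ singular values above $\eta$. Let $U'$ consist of those $e\in U$ for which $\phi(e)$ is orthogonal to the corresponding right singular vectors.

Let $\mathcal G$ be the solution space of (6) for this model, and put $\mathcal G'=\mathcal G\cap\mathcal F(U')$. Then
$$\dim\mathcal G'\ge4N-9n-14\eta N.$$
Since $\mathcal G$ is isotropic for the model, (3) gives

$$\langle\xi(\theta),\zeta(\theta)\rangle_E=O(\eta)\tag{14}$$

for unit $\xi\in\mathcal G'$, unit $\zeta\in\mathcal G$ and unit $\theta$.

*Step 2 (compare Lemma 2).* Take $\zeta$ radial in (14). For unit $\xi\in\mathcal G'$, equation (7) then holds with error $O(\eta)$. Evaluating entry $i$ at $\lambda_i$ shows that the vector $(f_i^Tp(\lambda_i))_i$ has norm $O(\eta)$.

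Apart from zero rows, this evaluation map consists of $n$ copies of one invertible $10\times10$ matrix. Hence $p=O(\eta)$. The map $(p_k)\mapsto p$ also consists of copies of a fixed map, so $\Psi_E\xi$ lies within $O(\eta)$ of $\mathcal P$. Define
$$\mathcal G_0=\{\xi\in\mathcal G':\ \Psi_E\xi\perp\mathcal P,\ \ \xi\perp\mathcal N\}.$$
Then $\dim\mathcal G_0\ge4n-h$ with $h=14\eta N$, and $\Psi_E$ has norm $O(\eta)$ on $\mathcal G_0$.

The nonzero singular values of $\Psi_E$ are bounded below. On the first $N$ rows it consists of copies of ten fixed maps. On the last $2n$ rows it is $S$ followed by copies of a fixed map. Hence a unit $\xi\in\mathcal G_0$ is within $O(\eta)$ of its projection $\xi'$ onto $\ker\Psi_E$. Since $\mathcal N\subset\ker\Psi_E$, we still have $\xi'\perp\mathcal N$.

Split $\xi'$ into its first $N$ rows $\xi'_\Lambda$ and its last $2n$ rows $\xi'_Q$. Because $\xi\in\mathcal F(U)$,
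$$\|F^T\Lambda_k\xi'_\Lambda\|=O(\eta+\|\xi'_Q\|),\qquad k=1,2,3.$$
On fields of the form (8), the map $\xi'_\Lambda\mapsto(F^T\Lambda_k\xi'_\Lambda)_k$ consists of copies of a fixed map and zero maps. Its kernel is $\mathcal N$. Thus $\|\xi'_\Lambda\|=O(\eta+\|\xi'_Q\|)$, and $\|\xi'_Q\|$ is bounded below for small $\eta$.

The fields $\xi'_Q$ therefore form a space $\mathcal T\subset\ker\Psi_Q$ of dimension at least $4n-h$. The first $N$ rows contribute nothing to pairings in $\ker\Psi_E$. So by (14), the $Q$-pairings of unit fields in $\mathcal T$ are $O(\eta)$ for unit $\theta$.

*Step 3 (compare Lemma 3).* On a subspace $H\subset\mathbb C^{6n}$ of dimension above $3n$, the bilinear form $S$ has norm at least $\|S^{-1}\|^{-1}$. Indeed, some unit $v\in H$ has $Sv\in\bar H$, and we may pair $v$ with $\overline{Sv}/\|Sv\|$.

It follows that, for a suitable absolute $C$, the evaluation $\xi\mapsto\xi(e_1)$ on $\mathcal T$ has at most $3n$ singular values above $C\sqrt\eta$. On a subspace of dimension at least $n-h$, equation (9) therefore holds with error $O(\sqrt\eta)\|\xi\|$, and $\|v\|$ is comparable to $\|\xi\|$. The same applies at $e_2$. We obtain spaces $L_1,L_2$ of dimensions at least $n-h$ on which the forms listed in (10) have norm $O(\sqrt\eta)$.

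Consider the space $\{v:u^T\Omega_{33}v=0\text{ for all }u\in L_1\}$, of dimension $2n-\dim L_1$. Since $\Omega_{33}^{-1}$ is bounded, the unit vectors of both $L_1$ and $L_2$ lie within $O(\sqrt\eta)$ of it. The projections of $L_1$ and $L_2$ onto this space are thus injective, and their images meet in dimension at least $n-3h$.

Choose $L$ inside this intersection, of dimension $l$ with $n-3h\le l\le n$. Its unit vectors are within $O(\sqrt\eta)$ of both $L_1$ and $L_2$. Hence all nine blocks $\Omega_{ab}$ have norm $O(\sqrt\eta)$ on $L\times L$.

Define $G$ from $L$ as in Lemma 3, and let $\Gamma$ hold an orthonormal basis of $G$. It has $2n-l\ge n$ columns. Unit vectors of $S^{-1}(L^3)$ lie within $O(\sqrt\eta)$ of $G^3$ and pair to zero with $G^3$ under $S$.

Projecting them onto $G^3$ shows that the restriction of the form $S$ to $G^3$ has at least $3l$ singular values that are $O(\sqrt\eta)$. The other $6(n-l)\le18h$ singular values are $O(1)$. Therefore
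$$2\sum_k\|\Gamma^TQ_k\Gamma\|_F^2=O(\eta n+h)=O(\eta n).$$

For sufficiently small $\eta$, this contradicts Lemma 5. Hence $\gamma_S(M)\ge\eta^3N$ whenever $M\le(1+\eta)N$. Dividing the targets by an absolute constant ensures $A_k\preceq I$ and completes the proof of Theorem 2. ∎
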